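# A Short Proof of the Optimum Curvature Formula for Transmission Tomography

Claude

*Autonomous unpublished manuscript*

Abstract— **We give a short proof of the theorem of Erdoğan and Fessler that identifies the least nonnegative curvature for which a tangent parabola lies above a function on the half-line $[0,\infty)$. The proof applies to continuously differentiable functions whose second derivative, taken from the right, has a nonincreasing positive part. This condition follows directly from either hypothesis of the original theorem. For the Poisson transmission model, with or without background counts, it can be read off a single formula. It makes the gap between the parabola and the function first concave and then convex, so one tangent and one chord settle the sign of the gap. The same argument covers convex and nonconvex likelihood terms.**

Keywords— **Maximum likelihood, Paraboloidal surrogates, Quadratic majorization, Transmission tomography**

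## I. Introduction

Statistical reconstruction of attenuation maps in PET and SPECT requires minimizing a penalized Poisson negative log-likelihood. Background counts can make this objective nonconvex. One can still obtain a monotonic algorithm by decreasing, at each iteration, a surrogate that touches the objective at the current image and lies above it at all other feasible images. Wider surrogates permit longer steps, so the curvature should be as small as possible.

Erdoğan and Fessler [1] found the smallest nonnegative curvature for each term of the likelihood in closed form. Their proof, the only one of the full theorem known to us, uses seven lemmas. Five of them serve the general theorem: they count the intersections of a line with the derivative of the function, treat convex and nonconvex functions separately, and integrate the resulting sign patterns. The other two verify the hypotheses for the likelihood, using its third derivative and the root of a cubic.

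Tangent parabolas are a familiar device, used for example by Huber in robust regression [2]. They have also been applied to emission tomography [3], and recently placed in a Bregman framework by Adly *et al.* [4]. De Leeuw and Lange [5] studied the best quadratic majorizer on the whole line. The closest later result is that of Streeter and Dillon [6, Theorem 1], which shows that an endpoint determines the best curvature on a compact interval when the second derivative is monotone. However, with background counts the second derivative of a transmission term can start positive, turn negative, and then rise toward zero. Their result does not cover this case.

In this paper, we observe that only the *positive part* of the second derivative needs to be monotone, because it is compared only with nonnegative curvatures. This gives one argument for all cases of the theorem. The curvature formula, the use of the gap between parabola and function, and the easy argument that no smaller curvature works are due to [1]. Bounding a concave-convex function by a tangent and a chord is also a known idea, used in the construction of convex envelopes (see, e.g., [7]). Our contribution is the reduction of the theorem to that idea.

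Section II states the problem, Section III describes the approach, and Section IV compares it with the original one. The complete proofs are in two short appendices and use only elementary calculus.

## II. The Problem

Let $h$ be differentiable on $[0,\infty)$, and let $a\ge0$ be the current point. The parabola with curvature $c$ tangent to $h$ at $a$ is

$$q(l)\triangleq h(a)+\dot h(a)(l-a)+\tfrac12c\,(l-a)^2. \tag{1}$$

We call $c$ *admissible* if $c\ge0$ and $q(l)\ge h(l)$ for all $l\ge0$. With $[x]_+\triangleq\max\{x,0\}$, define

$$c_{\rm opt}(a)\triangleq\begin{cases}\left[\,2\,\dfrac{h(0)-h(a)+a\dot h(a)}{a^2}\right]_+, & a>0,\\[3mm] \big[\ddot h(0)\big]_+, & a=0.\end{cases} \tag{2}$$

Theorem 1 of [1] asserts that (2) is the least admissible curvature under either of two hypotheses:

- (H1) On $[0,\infty)$, $h$ is strictly convex and has a strictly concave derivative.
- (H2) The following hold on an interval containing $[0,\infty)$:
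  - (P1) $\ddot h$ exists and is continuous;
  - (P2) $\ddot h$ has a single zero $l^*$, at which $\dot h$ has a local maximum;
  - (P3) to the left of $l^*$, $\dot h$ is increasing and strictly concave.

Since (H1) does not make $h$ twice differentiable, $\ddot h$ will denote the right derivative of $\dot h$. It may equal $+\infty$ at $0$. In that event, $c_{\rm opt}(0)=+\infty$ means that no curvature is admissible at $a=0$.

In transmission tomography, $l$ is a line integral of the attenuation map. A measurement with count $y\ge0$, blank scan factor $b>0$ and mean background $r\ge0$ contributes the term

$$h(l)=(be^{-l}+r)-y\log(be^{-l}+r) \tag{3}$$

to the negative log-likelihood. Corollary 2 of [1] asserts that (2) is the least admissible curvature for every such term. We prove both assertions.

## III. Surrogate Curvatures

Our approach rests on one condition:

- (D) On $[0,\infty)$, $\dot h$ is continuous, its right derivative $\ddot h$ exists, and $[\ddot h]_+$ is nonincreasing.

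We show in Appendix A that each of (H1), (H2) and (3) implies (D).

### A. Optimum Curvature

The gap $q-h$ has second derivative $c-\ddot h$. When $c\ge0$ and (D) holds, this quantity can change sign only from negative to positive. The gap is therefore concave and then convex. For $a>0$, we show in Appendix B that it is nonnegative on the whole half-line as soon as it is nonnegative at $0$. Admissibility of $c\ge0$ thus reduces to the single linear inequality $q(0)\ge h(0)$, whose least nonnegative solution is (2).

### B. Monotonicity

The descent property in [1] follows in the usual way. Consider

$$\Phi(\mu)=\sum_{i=1}^N h_i([\boldsymbol A\mu]_i)+\beta R(\mu),$$

where each $h_i$ has the form (3), the system matrix $\boldsymbol A$ has nonnegative entries, and $\beta R$ is a penalty. Given $\mu^n\ge0$, form $\phi(\mu;\mu^n)$ by replacing each $h_i$ with its parabola (1) at $a=[\boldsymbol A\mu^n]_i$, using the curvature (2) or any larger one. If $\mu^{n+1}\ge0$ does not increase this surrogate, then Corollary 1 in Appendix B gives

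$$\Phi(\mu^{n+1})\le\phi(\mu^{n+1};\mu^n)\le\phi(\mu^n;\mu^n)=\Phi(\mu^n).$$

## IV. Comparison of Proofs

The proof in [1] is organized around the inflection point $l^*$ of $h$. It must therefore ask whether that point exists, and on which side of it $a$ lies. We split the half-line where the *gap* turns from concave to convex. For $a>0$, the inequality $q(0)\ge h(0)$ forces $a$ to lie to the right of that point, so these cases do not arise. Table I shows what replaces each part of the original proof.

| Step | Proof in [1] | Present proof |
|---|---|---|
| Shape of the likelihood | Third derivative and root of a cubic, with cases for $y$ and $r$ (Lemmas 1, 2) | A product of two monotone factors |
| Shape of the gap | Intersection counts, with separate convex and nonconvex cases and further subcases (Lemmas 3, 4, 6, 7) | One level set of $[\ddot h]_+$ |
| Sign of the gap | Integration of two possible sign patterns (Lemma 5) | A tangent and a chord |

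TABLE I. Corresponding steps in the two proofs.

## V. Conclusion

For nonnegative curvatures on $[0,\infty)$, the optimum curvature formula follows from condition (D) alone. This recovers the theorem of Erdoğan and Fessler under both of its hypotheses, as well as its application to transmission tomography. The strict convexity and concavity in those hypotheses are not needed, and neither is any information about the shape of $\ddot h$ where it is negative.

## VI. Appendix A

This appendix verifies condition (D).

*Lemma 1:* If $h$ satisfies (H1), satisfies (H2), or is given by (3) with $b>0$ and $y,r\ge0$, then $h$ satisfies (D).

*Proof:* Under (H1), $\dot h$ is continuous because it is the derivative of a differentiable convex function. Being concave, it has a nonincreasing right derivative $\ddot h$. Hence $[\ddot h]_+$ is nonincreasing.

Under (H2), $\ddot h$ is nonincreasing to the left of $l^*$ by (P3). To the right of $l^*$ it is continuous and nonzero, so it has one sign. That sign is negative, because $\dot h$ has a local maximum at $l^*$. Thus $[\ddot h]_+$ is nonincreasing before $l^*$ and zero from $l^*$ on.

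For the smooth function (3), put $t=be^{-l}>0$. Then $\dot h=-t+yt/(t+r)$ and $\ddot h=t-yrt/(t+r)^2$, so

$$[\ddot h(l)]_+=t\left[1-\frac{yr}{(t+r)^2}\right]_+. \tag{4}$$

Both factors are nonnegative and nondecreasing in $t$, and $t$ decreases as $l$ grows. ■

## VII. Appendix B

This appendix proves that (2) is optimal.

We use the fact that the sign of a right derivative determines the monotonicity of a continuous function $f$, just as the sign of an ordinary derivative does. Indeed, if the right derivative is negative on $[u,v)$, then $f$ can attain its minimum over $[u,v]$ only at $v$, so $f(v)<f(u)$. If it is nonnegative, apply this to $-f(l)-\epsilon l$ and let $\epsilon\downarrow0$ to get $f(v)\ge f(u)$. This remark is needed only when $h$ is not twice differentiable.

*Theorem 1:* If $h$ satisfies (D), then for every $a\ge0$ the least admissible curvature is given by (2).

*Proof:* Fix $c\ge0$ and let $\delta\triangleq q-h$. Then $\delta(a)=\dot\delta(a)=0$, so the tangent to $\delta$ at $a$ is the zero line. Since $\ddot\delta=c-\ddot h$ and $c\ge0$,

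$$\ddot\delta(l)<0\iff[\ddot h(l)]_+>c. \tag{5}$$

By (D), there is an $s\in[0,\infty]$ such that $\ddot\delta(l)<0$ for $0\le l<s$ and $\ddot\delta(l)\ge0$ for $l>s$. Thus $\delta$ is strictly concave for $0\le l\le s$ and convex for $l\ge s$.

Let $a>0$. Admissibility clearly requires $\delta(0)\ge0$. Conversely, suppose $\delta(0)\ge0$.

1. We have $s<a$. Otherwise, strict concavity on $[0,a]$ would put $\delta(0)$ strictly below the tangent at $a$, giving $\delta(0)<0$.
2. On $[s,\infty)$, the convex function $\delta$ lies above its tangent at $a$, so $\delta\ge0$ there.
3. On $[0,s]$, the concave function $\delta$ lies above its chord, so $\delta\ge\min\{\delta(0),\delta(s)\}\ge0$ there.

Hence $c$ is admissible exactly when

$$\delta(0)=\tfrac12ca^2-\big(h(0)-h(a)+a\dot h(a)\big)\ge0,$$

and the least such $c\ge0$ is (2).

Let $a=0$. If $c\ge\ddot h(0)$, then $s=0$ and step 2 shows that $c$ is admissible. If $c<\ddot h(0)$, then $\ddot\delta(0)<0$. Since $\delta(0)=\dot\delta(0)=0$, both $\dot\delta$ and $\delta$ are then negative just to the right of $0$, so $c$ is not admissible. This again gives (2). ■

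*Corollary 1 (Erdoğan and Fessler [1, Theorem 1 and Corollary 2]):* Suppose $h$ satisfies (H1) or (H2), or is given by (3) with $b>0$ and $y,r\ge0$. Then for every $a\ge0$, (2) is the least nonnegative curvature for which $q\ge h$ on $[0,\infty)$.

*Proof:* Combine Lemma 1 and Theorem 1. ■
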